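# Early Exit Attains the Optimal Compute–Accuracy Exponent for Pruning and Distilling Deep Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well any smaller network can imitate a Gaussian network of depth $L$ whose width and input dimension are $m\to\infty$. The imitating student has $km^2$ nonzero weights in $D$ layers. Its architecture, real weights and smooth activations are arbitrary, subject to norm bounds that do not grow with $m$. For odd teacher activations with linear coefficient $\chi$, we prove that the student's correlation with the teacher is at most $\chi^{L-k-O(\sqrt{k\ln D})}$. Exiting the teacher after $k$ layers with a linear head gives $\chi^{L-k}$. Hence no pruning rule, retraining or distillation improves the exponent of early exit when $\ln D=o(L)$. For Lipschitz activations, a construction shows that this condition on $D$ is sharp. We also prove that input-dependent exits are asymptotically no better than guessing on a random subset of the inputs.

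## 1 Introduction

The cost of running a neural network is governed by the number of weights it uses. One can lower this number by deleting weights throughout the network, or by stopping before the last layer. Koyuncu (2026) analyzes both options in a common Gaussian model. One-shot magnitude pruning loses alignment in every layer, according to a kernel recursion. An exit with a linear head loses a factor $\chi$ of correlation for each layer it skips.

These guarantees concern two particular schemes. They leave open what a better scheme could achieve, and that paper names pruning with retraining as a next step. The room for improvement appears large, since a retrained network can change its weights, reroute its connections and learn new features.

This work gives a converse that covers all of these options. We count nonzero real weights and place no limit on their precision or on the effort spent finding them. The contributions are as follows.

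- **Static networks.** Suppose a fraction $q$ of the weights is removed and the rest are retrained arbitrarily. The best possible squared correlation with the original output is $\chi^{2qL+o(L)}$. Early exit attains this exponent. Magnitude pruning misses it by a factor larger than $2/q$.
- **Networks with extra neurons.** Explaining half of the output variance with $D$ layers takes $\Theta(1+L^2/(L+\ln D))\,m^2$ weights. A constant fraction of the weights can be saved if and only if $D$ is exponential in $L$.
- **Adaptive networks.** Saving a fraction $\varepsilon$ of the average compute costs a classification error of at least $\varepsilon/2-O(\sqrt{(\ln D)/L})$. This holds for any number of exits, with retrained backbones and nonlinear heads.

Section 2 treats static networks, Section 3 treats adaptive networks, and Section 4 discusses the assumptions. Proofs and related work are in the appendices.

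## 2 Static Networks

### 2.1 Pruning with Retraining in Networks

The teacher has independent $m\times m$ matrices $W_1,\dots,W_L$ with IID $N(0,1/m)$ entries, and an independent readout $y\sim N(0,I_m)$. On an input $x\sim N(0,I_m)$ it computes
$$a_0=x,\qquad z_j=W_ja_{j-1},\qquad a_j=\phi(z_j),\qquad f=m^{-1/2}\,y\cdot a_L .$$
The activation $\phi$ is odd, and is either Lipschitz or the sign function. For $Z\sim N(0,1)$, we assume
$$\mathbb E\phi(Z)^2=1,\qquad \chi\triangleq\mathbb E[Z\phi(Z)]\in(0,1),\qquad \sigma\triangleq1-\chi^2 .$$
Let $\kappa(r)\triangleq\mathbb E[\phi(Z)\phi(Z')]$ for standard normals with correlation $r$. In terms of the Hermite coefficients of $\phi$, we have $\kappa(r)=\chi^2r+\sum_{n\ge3}c_n^2r^n$.

A *$(k,D,\Lambda)$-student* is a function
$$F=c+\sum_{s=0}^Dv_s\cdot u_s,\qquad u_0=x,\qquad u_s=\varphi_s\Big(\sum_{r<s}U_{sr}u_r\Big)\in\mathbb R^m,$$
with the following properties.

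1. The matrices $U_{sr}$ have at most $km^2+\Lambda m$ nonzero entries in total.
2. We have $\|U_{sr}\|_{\rm op}\le\Lambda$ and $|v_s|\le\Lambda$.
3. Each $\varphi_s$ acts coordinatewise. Every neuron has its own activation, which includes its bias and has first and second derivatives bounded by $\Lambda$.

The student may depend on all teacher weights, including $y$. The best explained variance is
$$R(L,k,D)\triangleq\sup_\Lambda\ \limsup_{m\to\infty}\ \mathbb E\sup_F\big[\mathbb E_xf^2-\mathbb E_x(f-F)^2\big].$$
Since $f$ has asymptotically unit variance, $R$ measures the best squared correlation.

### 2.2 Main Results with Applications

**Theorem 2.1.** *There is a constant $C$, depending only on $\chi$, such that for all integers $1\le k\le L\le D$ with $D\ge2$,*
$$\chi^{2(L-k)}\le R(L,k,D)\le\rho_k^2,\qquad \rho_k\triangleq\chi^{\,L-k-C\sqrt{k\ln D}} .$$
*Moreover, for every $\Lambda$ and every $C^1$ function $\omega$ with $|\omega'|\le1$,*
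$$\mathbb E\sup_F\Big(|\operatorname{Cov}_x(\omega(f),F)|-\rho_k\sqrt{\operatorname{Var}_xF}\Big)_+\longrightarrow0 . \tag{1}$$

The lower bound is the early-exit value of Koyuncu (2026, Proposition 5.3). The upper bound is new, and it does not depend on $\Lambda$.

The proof shows that a student which beats an exit at layer $\ell$ by a large constant factor must reproduce the teacher's neurons up to that layer. Errors grow with depth, so it must reproduce the earlier layers very accurately. Their weight matrices are then close to polynomials of degree at most $2D$ in the student's weights. A dimension count rules this out once $\ell$ is appreciably larger than $k$.

**Example 2.1.** Fix $q\in(0,1)$, and take $D=L$ and $k=\lceil(1-q)L\rceil$. Then
$$R=\chi^{2qL+O(\sqrt{L\ln L})}.$$
Magnitude pruning at rate $q$ has alignment $\alpha_j=\kappa(\sqrt{\tau_q}\,\alpha_{j-1})$, where $\tau_q<1$ is the retained energy (Koyuncu, 2026, Theorem 4.1). Its squared correlation is therefore of order $(\chi^4\tau_q)^L$. For the sign activation and $q=1/2$, magnitude pruning gives about $0.376^L$, whereas the optimum is about $0.798^L$.

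We next determine how many neurons it takes to escape the bound. Let $k^*(L,D)$ be the least integer $k\ge1$ with $R(L,k,D)\ge1/2$.

**Theorem 2.2.** *Let $\phi$ be Lipschitz and $D\ge L\ge2$. With constants depending only on $\phi$,*
$$k^*(L,D)=\Theta\Big(1+\frac{L^2}{L+\ln D}\Big).$$
*As $L\to\infty$, we have $k^*(L,D)/L\to1$ if and only if $\ln D=o(L)$.*

Thus a student with $L^{100}m$ neurons still needs all but a vanishing fraction of the teacher's $Lm^2$ weights.

## 3 Adaptive Networks

### 3.1 Early-Exit Model

A *conditional classifier* returns a label $\widehat Y\in\{\pm1\}$ at a cost $K\in\{1,\dots,L\}$, in units of $m^2$ weights. Both may depend on the teacher, the input and private randomness. We require only that a decision of cost $k<L$ be computable at that cost. Precisely, put $\Phi_k(x)\triangleq\mathbb E[\widehat Y\,\mathbf 1\{K=k\}\mid x,W,y]$. For every $\eta>0$ there must be a $\Lambda$ such that
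$$\limsup_m\ \mathbb E\inf_F\mathbb E_x(\Phi_k-F)^2\le\eta,$$
where $F$ ranges over $(k,D,\Lambda)$-students. Decisions of cost $L$ are unrestricted.

This covers any student with finitely many exits that stops when a score crosses a threshold, provided the limiting score laws have no atoms at the thresholds. Indeed, two extra layers can smooth the threshold tests and combine them.

### 3.2 Deep compute–accuracy tradeoffs

**Theorem 3.1.** *Let $D\ge L\ge2$. Every conditional classifier with $\limsup_m\mathbb EK\le(1-\varepsilon)L$ satisfies*
$$\liminf_m\ \mathbb P(\widehat Y\ne\operatorname{sign}f)\ \ge\ \frac\varepsilon2-C\sqrt{\frac{\ln D}{L}},$$
*where $C$ depends only on $\chi$.*

Guessing on a random subset of the inputs, and running the teacher on the rest, gives error $\varepsilon/2+O(1/L)$. The optimal tradeoff therefore tends to the line $\varepsilon/2$ when $\ln D=o(L)$. Steep power laws such as those of Koyuncu (2026, Theorem 5.2) can beat this line only for compute gaps that vanish with the depth.

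## 4 Conclusions

**Scope and role of the assumptions.** The input dimension must grow, since fixed-dimensional analytic networks are highly compressible (Wang, Wang and Ziyin, 2026). Odd teacher activations include sign and normalized tanh, but not ReLU. The converse does not cover students whose norms or activation curvatures grow quickly with $m$, unless they are mean-square limits of our students. The limit $m\to\infty$ is taken first, without a rate.

**Summary and outlook.** For deep random teachers, stopping early is the best use of a weight budget, up to $O(\sqrt{k\ln D})$ layers. We do not know the true size of this correction when $D$ is polynomial in $L$.

## Appendix A. Auxiliary Results on Bounded Networks

All objects in this appendix are sequences indexed by $m$, and $\lim$ denotes the limit along a fixed nonprincipal ultrafilter. "Bounded" and "Lipschitz" are meant uniformly in $m$. Constants $C$ do not depend on $m$.

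### A.1 Sparse matrices and Gaussian vectors

For matrices of bounded operator norm, put $\overline{\rm tr}\,A\triangleq\lim m^{-1}\operatorname{tr}A$ and $\|A\|_2^2\triangleq\overline{\rm tr}\,A^\top A$.

Call a matrix *sparse* if it is a fixed finite sum of products of a bounded diagonal matrix and a permutation matrix. By König's theorem, this is the same as having bounded entries and boundedly many nonzero entries in each row and column. Let $\mathcal S$ consist of the bounded matrices that are $\|\cdot\|_2$-limits of sparse ones.

Call a bounded matrix $B$ *diffuse* if $\overline{\rm tr}\,SB=0$ for all sparse $S$. This property survives transposition and multiplication by sparse matrices. The entries of $B$ that exceed a fixed $\eta>0$ in magnitude form a sparse matrix. Testing against its transpose and letting $\eta\to0$ gives
$$\lim m^{-1}\sum_{i,p}B_{ip}^4=0. \tag{2}$$

Every bounded matrix is the sum of an element of $\mathcal S$ and a diffuse matrix. Indeed, bounded matrices modulo $\|\cdot\|_2$-null ones form a tracial von Neumann algebra (after complexification), and $\mathcal S$ is a von Neumann subalgebra. The orthogonal projection onto such a subalgebra does not increase the operator norm (Umegaki, 1954).

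Our probability space carries independent $N(0,I_m)$ vectors, called *inputs*. Let $\mathcal H$ be the space of random vectors with bounded average coordinate variance, equipped with
$$\langle u,w\rangle\triangleq\lim m^{-1}\sum_i\operatorname{Cov}(u_i,w_i).$$
Modulo null vectors, this is an ultraproduct of Hilbert spaces, hence a Hilbert space. Bounded matrices act on it.

We use two inequalities for a scalar function $u$ of the inputs. The first is the Poincaré inequality $\mathbb E|u-\mathbb Eu|^p\le C\,\mathbb E|\nabla u|^p$ for $p=2,4$ (Pisier, 1986). It implies $\|Aw\|\le C\|A\|_2$ for Lipschitz vectors $w$. The second bounds the total variation distance from $u$ to the normal law with the same mean and variance by
$$2\sqrt5\,(\mathbb E|\nabla u|^4)^{1/4}(\mathbb E\|\nabla^2u\|_{\rm op}^4)^{1/4}/\operatorname{Var}u$$
(Chatterjee, 2009, Theorem 2.2).

A *circuit* is a vector obtained from the inputs by a fixed number of operations of two kinds:

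- multiplication by a bounded matrix;
- a coordinatewise map $(u^1,\dots,u^n)\mapsto(H_i(u^1_i,\dots,u^n_i))_i$, with uniformly Lipschitz $H_i$.

A $C^2$ circuit $u$ is *flat* if $\lim m^{-1}\sum_i\mathbb E\|\nabla^2u_i\|_{\rm op}^4=0$. Let $\mathcal A$ be the closure of the circuits, let $\mathcal G$ be the closure of the flat circuits, and put $\mathcal N\triangleq\mathcal A\cap\mathcal G^\perp$. Both $\mathcal G$ and $\mathcal N$ are invariant under sparse matrices. Bounded linear functions of the inputs lie in $\mathcal G$.

Chatterjee's inequality, the Cramér–Wold theorem and Gaussian concentration give the following property for flat circuits. It passes to the closure.

> **(G)** If $g^1,\dots,g^n\in\mathcal G$, then each tuple $(g^1_i,\dots,g^n_i)$ can be coupled to a Gaussian vector so that the mean squared error, averaged over $i$, has limit zero.

We may thus treat these tuples as Gaussian when computing averaged second moments of Lipschitz functions of them.

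### A.2 A normal form

A *tame system* is a finite list of vectors $g_1,h_1,g_2,h_2,\dots$ of the form
$$g_s=\gamma_s+\sum_{r<s}B_{sr}h_r,\qquad h_{s,i}=H_{s,i}(g_{1,i},\dots,g_{s,i}).$$
Here $\gamma_s$ is a bounded linear function of the inputs, and each $B_{sr}$ is diffuse. The functions $H_{s,i}$ are $C^2$ with uniformly bounded first and second derivatives, and $\mathbb E\nabla H_{s,i}(g_{1,i},\dots,g_{s,i})=0$.

**Lemma A.1.** *In a tame system, every $g_s$ is flat and every $h_s$ lies in $\mathcal N$.*

*Proof.* Let $T_{sr}$ be the Jacobian of $g_s$ with respect to an additive perturbation of $h_r$. These random matrices are bounded. The chain rule gives
$$T_{sr}=B_{sr}+\sum_{r<n\le n'<s}B_{sn'}J_{n'n}T_{nr},\qquad J_{n'n}\triangleq\operatorname{diag}(\partial_nH_{n',i}),\qquad\mathbb EJ_{n'n}=0. \tag{3}$$
For directional derivatives $\partial,\partial'$ in the inputs or the perturbations, it also gives
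$$\partial\partial'g_{s,i}=\sum_{n'<s}\sum_{e=1}^m(T_{sn'})_{ie}\sum_{n,n''\le n'}(\partial_n\partial_{n''}H_{n',e})\,\partial g_{n,e}\,\partial'g_{n'',e}. \tag{4}$$

Put $\|T\|_4^4\triangleq\lim m^{-1}\mathbb E\sum_{i,p}T_{ip}^4$ and $t_{s,i}\triangleq\max_{r,p}|(T_{sr})_{ip}|$. We prove that $\|T_{sr}\|_4=0$ by induction on $s$.

First consider the mean. For $n<s$ and a unit vector $v$, (4) gives $|\nabla(T_{nr}v)_i|\le Ct_{n,i}$. Since $J_{n'n}$ is centered, the Poincaré inequality shows that row $i$ of $\mathbb E[J_{n'n}T_{nr}]$ has squared length at most $C\,\mathbb Et_{n,i}^2$. By induction, the average of this over $i$ has limit zero. So (3) gives $\|\mathbb ET_{sr}-B_{sr}\|_2=0$, and (2) gives $\|\mathbb ET_{sr}\|_4=0$.

Next consider the fluctuation. Write $T^{\circ2}$ for the entrywise square. By (4) and Cauchy–Schwarz,
$$|\nabla(T_{sr})_{ip}|^2\le C\sum_{r<n\le n'<s}\big(T_{sn'}^{\circ2}\,T_{nr}^{\circ2}\big)_{ip}.$$
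The row and column sums of $T_{sn'}^{\circ2}$ are bounded, and hence so is its operator norm. The Poincaré inequality with $p=4$ now yields
$$\|T_{sr}-\mathbb ET_{sr}\|_4^4\le C\sum_{r<n<s}\|T_{nr}\|_4^4=0.$$
This completes the induction.

By (4), $\|\nabla^2g_{s,i}\|_{\rm op}\le Ct_{s,i}$, so $g_s$ is flat. Finally, (G), Gaussian integration by parts and $\mathbb E\nabla H_{s,i}=0$ give $h_s\perp\mathcal G$. ∎

Let $\mathbf U$ be a finite list of bounded matrices. Consider finite sums of products whose factors are sparse matrices and at most $d$ members of $\mathbf U$. Let $\mathcal P_d(\mathbf U)$ consist of the bounded matrices that are $\|\cdot\|_2$-limits of such sums. It contains $\mathcal S$ and is invariant under multiplication by $\mathcal S$.

**Lemma A.2.** *Let $u$ be a circuit that multiplies only by members of $\mathbf U$, at most $d$ times along any path. Then $u$ is a limit in $\mathcal H$ of vectors $\gamma+\sum_rP_rh_r$. Here $\gamma$ is linear, the $h_r$ belong to a tame system on the same inputs, and all $P_r$ and $B_{sr}$ lie in $\mathcal P_d(\mathbf U)$.*

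*Proof.* The depth of a node is the largest number of matrix multiplications on a path to it. We process the nodes in a topological order of nondecreasing depth, and prove the claim for each node with its own depth in place of $d$. Errors propagate through the fixed Lipschitz operations of $u$, so it suffices to make each new error arbitrarily small. Means are absorbed into the coordinatewise maps.

A matrix multiplication multiplies $\gamma$ and the $P_r$ on the left.

For a coordinatewise map, split each $P_r$ in each argument into its part in $\mathcal S$ and its diffuse part, and approximate the former by a sparse matrix $S_r$. The diffuse parts and $\gamma$ form a new vector $g$, which we append to the system with $h=0$. Each $S_rh_r$ is a coordinatewise function of finitely many permuted copies of earlier $g$'s. We append these copies as well.

The node is now a coordinatewise Lipschitz function $H$ of the $g$'s. Mollify $H$ and append
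$$h=H-\sum_n\operatorname{diag}(\mathbb E\partial_nH_i)\,g_n.$$
The node is approximately $h$ plus a sparse combination of the $g_n$, which has the required form. ∎

**Corollary A.3.** *Let $h,h'\in\mathcal N$.*

*(a) If $B$ is diffuse, then $Bh\in\mathcal G$.*

*(b) If $A-cI$ is diffuse, then $\langle Ah,h'\rangle=c\langle h,h'\rangle$.*

*(c) If $h$ and $h'$ are Lipschitz, then the matrix $\operatorname{Cov}(h,h')$ lies in $\mathcal S$.*

*Proof.* By Lemmas A.1 and A.2, $h$ is arbitrarily close to some $g+\sum_r S_rh_r$ with $g$ flat and $S_r$ sparse. By orthogonality, it is at least as close to $\sum_r S_rh_r$. Each $BS_r$ is diffuse, so $\sum_r BS_rh_r$ is flat. This proves (a), and (b) follows.

In (c), the covariance matrix is bounded by the Poincaré inequality. By (a), it is orthogonal to every diffuse matrix, so its diffuse part is null. ∎

## Appendix B. Proofs of Results on Static Networks

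In Sections B.1–B.3 we assume that students have at most $km^2$ weights. We also assume that $\psi(z)\triangleq\phi(z)-\chi z$ has bounded derivatives of orders one to three. Section B.4 removes both assumptions.

Write $W_{j:n}\triangleq W_j\cdots W_{n+1}$, with $W_{j:j}=I$. For a large constant $C_0=C_0(\chi)$, put
$$\nu\triangleq\lceil C_0\sqrt{k\ln D}\rceil,\qquad\ell\triangleq\min\{L,\ k+2\nu+1\},\qquad\delta\triangleq\sigma^{-1}(1+\sigma/2)^{-\nu/2}.$$

### B.1 Some auxiliary results on the teacher

**Lemma B.1.** *There are events of probability tending to one such that every sequence of teachers in these events has the following properties.*

*(i) We have $\|W_j\|_{\rm op}\le3$. The vectors $y_j\triangleq W_{L:j}^\top y$ satisfy $|y_j|^2/m\to1$ and $\sum_iy_{j,i}^4\le4m$.*

*(ii) For all sparse $S,S'$ and all $j>n$ and $j'\ge n'$,*
$$\overline{\rm tr}\,(S'\,W_{j:n}^\top S\,W_{j':n'})=\mathbf 1\{(j,n)=(j',n')\}\ \overline{\rm tr}\,S\ \ \overline{\rm tr}\,S'.$$

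*(iii) Suppose $\ell<L$. Let $\mathbf U$ consist of the matrices of any student and their transposes. Then some $W_j$ with $2\le j\le k+\nu+1$ has $\|\cdot\|_2$-distance at least $\delta$ from $\mathcal P_{2D}(\mathbf U)$.*

The matrices $S$, $S'$ and $\mathbf U$ may depend on the teacher.

*Proof.* Part (i) follows from the standard Gaussian norm bound and the law of large numbers.

Call a matrix *elementary* if it is a permutation matrix times a diagonal matrix with entries in $m^{-1}\mathbb Z\cap[-1,1]$. There are $e^{O(m\ln m)}$ of these. Up to $O(1/m)$ in operator norm, every sparse matrix is a sum of boundedly many elementary ones.

For (ii), fix elementary $S$ and $S'$. The identity holds in expectation for each $m$. Indeed, $\mathbb E[W_j^\top SW_j]=m^{-1}(\operatorname{tr}S)I$, and if the index pairs differ, then some matrix appears exactly once.

On the convex set where all $\|W_j\|_{\rm op}\le3$, the normalized trace is a $(C/m)$-Lipschitz function of the standardized Gaussian entries. The complement has exponentially small probability, so a Lipschitz extension has the same mean up to $o(1)$. The extension deviates from its mean by $m^{-1/4}$ with probability at most $2e^{-cm^{3/2}}$. A union bound over $S$ and $S'$ proves (ii).

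For (iii), let $w\in\mathbb R^N$ list the entries of $\sqrt mW_2,\dots,\sqrt mW_{k+\nu+1}$, so that $N=(k+\nu)m^2$. Choose a support of size $km^2$ for the student, in at most $(eD^2)^{km^2}$ ways. For each $j$, choose a sum of at most $\ln m$ products $S_0U_1S_1\cdots U_dS_d$, with $d\le2D$, $S_i$ elementary and $U_i\in\mathbf U$. This can be done in $e^{o(m^2)}$ ways.

After scaling by $\sqrt m$, each choice defines a polynomial map $P:\mathbb R^{km^2}\to\mathbb R^N$ of degree at most $2D$. It suffices to show that, with high probability, $w$ is farther than $\delta\sqrt N$ from the images of all these maps.

Put $M_0\triangleq\sqrt{2\ln(1/\delta)}$, which lies in $[1,\sqrt\nu]$ for large $C_0$. Clip each coordinate of $P$ to $[-M_0,M_0]$ and round it down to $\delta\mathbb Z$. The resulting vector $\bar w$ is determined by the signs of at most $3NM_0/\delta$ polynomials.

By Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995), $n'\ge n$ polynomials of degree at most $d$ in $n$ variables have at most $(8edn'/n)^n$ sign patterns, zeros included. Thus each map produces at most
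$$\big(48eD(1+\nu/k)M_0/\delta\big)^{km^2}$$
vectors $\bar w$.

If $w$ is within $\delta\sqrt N$ of the image, then $|\operatorname{clip}(w)-\bar w|\le2\delta\sqrt N$ for one of these vectors. For a fixed $\bar w$, Markov's inequality and $\mathbb P(|w_i|>M_0)\le2\delta$ bound the probability of this event by
$$e^{4N}\prod_i\mathbb E\exp\big(-(\operatorname{clip}(w_i)-\bar w_i)^2/\delta^2\big)\le(3e^4\delta)^N.$$

Since $k\le D$, we have $k\ln M_0\le k\ln D+\nu$. The logarithm of the total failure probability, divided by $m^2$, is therefore at most
$$C(k\ln D+\nu)-\nu\ln(1/\delta)+o(1),$$
with $C$ absolute. As $\ln(1/\delta)$ grows linearly in $\nu$, this is negative for large $C_0$. ∎

### B.2 The gradient of the teacher

Fix a sequence of teachers as in Lemma B.1, and fix $t\in[0,1]$. Feed the teacher
$$X\triangleq\sqrt t\,x+\sqrt{1-t}\,x',$$
where $x$ and $x'$ are inputs, and let $b\triangleq\sqrt m\,\nabla f(X)$. Let $\kappa_\ell$ be the $\ell$-fold iterate of $\kappa$.

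**Proposition B.2.** *Let $\mathbf U$ be as in Lemma B.1(iii). Let $\Gamma$ be a circuit with $\mathbb E|\Gamma|^2\le Cm$ that does not use $x'$. Suppose it multiplies only by members of $\mathbf U$, at most $2D$ times along any path. Then*
$$\lim\frac{|\mathbb E\,b\cdot\Gamma|}m\le\Big(p(t)\,\lim\frac{\mathbb E|\Gamma|^2}m\Big)^{1/2},\qquad p(t)\triangleq C_1\chi^{2(L-\ell)}\kappa_\ell'(t),$$
*where $C_1$ depends only on $\chi$.*

*Proof.* The proof has five steps.

**Step-1:** We decompose the teacher. With $\xi_0\triangleq X$ and $\xi_j\triangleq\psi(z_j)$,
$$z_j=\sum_{n<j}\chi^{j-1-n}W_{j:n}\xi_n. \tag{5}$$
We claim that, for $j,n\ge1$,
$$z_j\in\mathcal G,\qquad\xi_j\in\mathcal N,\qquad\|\operatorname{Cov}(\xi_j,\xi_n)-\sigma\mathbf 1\{j=n\}I\|_2=0. \tag{6}$$

Suppose this holds below $j$. By Lemma B.1(ii), each $W_{j:n}$ in (5) is diffuse, so $z_j\in\mathcal G$. For $j'\le j$ and sparse $S$, Lemma B.1(ii) and Corollary A.3(b) give
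$$\langle Sz_{j'},z_j\rangle=\mathbf 1\{j=j'\}\,\overline{\rm tr}\,S.$$
Take $S$ to be a signed permutation matrix. It follows that, for every permutation $\pi$, the difference $\operatorname{Cov}(z_{j',\pi(i)},z_{j,i})-\mathbf 1\{j=j',\pi(i)=i\}$ vanishes in mean absolute value over $i$. Also $\mathbb Ez_j=0$, by oddness.

Now (G) and $\mathbb EZ\psi(Z)=0$ show that $\xi_j\in\mathcal N$, and that the matrix inside the norm in (6) is diffuse. That matrix also lies in $\mathcal S$, by Corollary A.3(c). Hence it is null, and (6) follows.

For the backward pass, put $b_L\triangleq y$, $\zeta_j\triangleq\psi'(z_j)\circ b_j$ and $b_{j-1}\triangleq W_j^\top(\chi b_j+\zeta_j)$, where $\circ$ is the coordinatewise product. Then $b_0=b$ and
$$b_j=\chi^{L-j}y_j+\sum_{n>j}\chi^{n-1-j}W_{n:j}^\top\zeta_n. \tag{7}$$
We claim that $b_j\in\mathcal G$, $\zeta_j\in\mathcal N$ and $\lim|\mathbb E\zeta_j|^2/m=0$.

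If this holds above $j$, then (7) gives $b_j\in\mathcal G$. Centered circuits have uniformly sub-Gaussian coordinates. Together with Lemma B.1(i), this makes the squared coordinates of $b_j$ uniformly integrable on average over $i$. We may therefore clip $b_j$ at a large constant, with arbitrarily small error. This shows that $\zeta_j\in\mathcal A$, and it justifies applying (G) to $\zeta_j$, here and below.

The vector $z_j$ is odd in $X$ and $b_j$ is even. So $z_{j,i}$ and $b_{j,i}$ are uncorrelated, and hence asymptotically independent. Since $\mathbb E\psi'(Z)=\mathbb EZ\psi'(Z)=0$, the vector $\zeta_j$ is asymptotically centered and orthogonal to $\mathcal G$. This proves the claim.

**Step-2:** We describe what is available to $\Gamma$. By Lemma A.2, we may assume that $\Gamma=\gamma+\sum_rP_rh_r$ up to a constant, for a tame system with coefficients in $\mathcal P_{2D}(\mathbf U)$. Append to this system its mirror image under the sign change of all inputs. Define three closed subspaces:

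- $\mathcal V$ is spanned by bounded matrices applied to the $h_r$ and to the inputs other than $x'$. Its projection $\Pi$ commutes with bounded matrices.
- $\mathcal Z\subset\mathcal V\cap\mathcal G$ is spanned by sparse matrices applied to the $g_s$. Its projection $Q$ commutes with sparse matrices and with the sign change.
- $\mathcal N_0\subset\mathcal V\cap\mathcal N$ is spanned by sparse matrices applied to the $h_r$.

We have $\Pi X=\sqrt t\,x$. By Corollary A.3(a), $\mathcal V\subset\mathcal N_0\oplus\mathcal G$. Thus, on $\mathcal N$, the operator $\Pi$ is the projection onto $\mathcal N_0$.

Let $g\in\mathcal G$ and $w\in\mathcal Z$. Testing with diagonal sign matrices shows that $(g-Qg)_i$ and $w_i$ are asymptotically uncorrelated on average over $i$. By (G), such residuals are asymptotically independent of the $i$th coordinates of any finite subset of $\mathcal Z$. Every element of $\mathcal N_0$ is a limit of coordinatewise functions of finite subsets of $\mathcal Z$. We obtain the following rule.

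> **(P)** Let $h\in\mathcal N$ have coordinates $H_i(g^1_i,g^2_i)$, with $g^1,g^2\in\mathcal G$. Then $\|\Pi h\|^2$ is at most the limiting average of the variance of $\mathbb E[H_i\mid(Qg^1)_i,(Qg^2)_i]$, computed in the Gaussian model (G).

**Step-3:** We derive a forward recursion. Put $r_0\triangleq t$ and $r_j\triangleq\chi^2r_{j-1}+\|\Pi\xi_j\|^2\in[0,1]$. For every diagonal $0$–$1$ matrix $\Delta$, equation (5), Lemma B.1(ii) and Corollary A.3(b) give
$$\|\Delta Qz_j\|^2\le\|\Delta\Pi z_j\|^2=r_{j-1}\,\overline{\rm tr}\,\Delta.$$

Let $s_i\triangleq\operatorname{Var}(Qz_j)_i$, and let $\Delta$ select the indices with $s_i>r_{j-1}$. We find that $\lim m^{-1}\sum_i(s_i-r_{j-1})_+=0$. After a null modification, we may assume that $s_i\le r_{j-1}$ for all $i$.

By Mehler's formula, the variance in (P) for $\xi_j$ is $\kappa(s_i)-\chi^2s_i$. This is increasing in $s_i$ and at most $\sigma s_i$. Since $\|z_j\|=1$, we conclude that
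$$r_j\le\kappa(r_{j-1})\le r_{j-1},\qquad1-r_j\ge\sigma\|z_j-Qz_j\|^2. \tag{8}$$

**Step-4:** We show that $r_\ell\le1/2$ if $\ell<L$. Suppose instead that $r_\ell>1/2$. Since $1-\kappa(r)\ge(1-r)(1+\sigma r)$, we get
$$1-r_j<(1+\sigma/2)^{-\nu}=\sigma^2\delta^2\qquad\text{for }j\le k+\nu+1.$$

Fix such a $j\ge2$. By (8), some sparse combination $g$ of the $g_s$ satisfies $\|z_j-g\|^2<\sigma\delta^2$. Write $g=\gamma'+\sum_rP'_rh_r$, with $\gamma'$ linear and $P'_r\in\mathcal P_{2D}(\mathbf U)$. By Corollary A.3(c),
$$P\triangleq\sigma^{-1}\sum_rP'_r\operatorname{Cov}(h_r,\xi_{j-1})\in\mathcal P_{2D}(\mathbf U).$$
Put $A\triangleq W_j-P$. By (5) and (6),
$$\langle z_j-g,A\xi_{j-1}\rangle=\sigma\|A\|_2^2=\|A\xi_{j-1}\|^2.$$
Cauchy–Schwarz gives $\|A\|_2<\delta$. This holds for every $2\le j\le k+\nu+1$, contradicting Lemma B.1(iii).

**Step-5:** We derive a backward recursion. Put $p_j\triangleq\chi^{2(L-j)}+\|\Pi b_j\|^2$. The first term equals $\lim|\mathbb Eb_j|^2/m$. By (7), Lemma B.1(ii) and Corollary A.3(b),
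$$p_L=1,\qquad p_{j-1}=\chi^2p_j+\|\Pi\zeta_j\|^2.$$

The vector $Qz_j$ is odd and $Qb_j$ is even. Hence the $i$th coordinates of $Qz_j$, $z_j-Qz_j$, $Qb_j$ and $b_j-Qb_j$ are asymptotically independent. The conditional expectation in (P) for $\zeta_j$ is then a product of two independent factors. Their second moments are $\kappa'(s_i)-\chi^2$ and $(\mathbb Eb_{j,i})^2+\operatorname{Var}(Qb_j)_i$. Thus $\|\Pi\zeta_j\|^2\le(\kappa'(r_{j-1})-\chi^2)p_j$, and
$$p_0\le\prod_{j=1}^L\kappa'(r_{j-1}).$$

By (8) and the chain rule, the first $\ell$ factors have product at most $\kappa_\ell'(t)$. For $r\le1/2$ we have $\kappa(r)\le(1-\sigma/2)r$ and $\kappa'(r)\le\chi^2+3r^2$. By Step-4, the remaining factors therefore have product at most $C_1\chi^{2(L-\ell)}$. So $p_0\le p(t)$.

Finally,
$$\lim m^{-1}\mathbb E\,b\cdot\Gamma=\lim m^{-1}\,\mathbb Eb\cdot\mathbb E\Gamma+\langle\Pi b,\Gamma\rangle,$$
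and Cauchy–Schwarz completes the proof. ∎

### B.3 The gradient of the student

The student's gradient need not be a circuit, because backpropagation can concentrate on a few neurons. We handle those neurons by a union bound. For a student $F$, put
$$G_t(x)\triangleq\mathbb E_{x''}\nabla F(\sqrt t\,x+\sqrt{1-t}\,x'').$$

**Lemma B.3.** *We have $\lim\mathbb E|\nabla f(X)\cdot G_t(x)|\le(p(t)\lim\mathbb E|G_t|^2)^{1/2}$.*

*Proof.* Let $\Gamma$ be the average of $\sqrt m\,\nabla F(\sqrt t\,x+\sqrt{1-t}\,x'')$ over $n$ fresh inputs $x''$. Then $\mathbb E|\Gamma-\sqrt mG_t|^2\le Cm/n$. It thus suffices to prove the claim with $\Gamma/\sqrt m$ in place of $G_t$, for fixed $n$.

Each of the $n$ gradients is the output $\beta_0$ of the recursion
$$\beta_r=\sqrt m\,v_r+\sum_{s>r}U_{sr}^\top(\varphi_s'\circ\beta_s),\qquad|\beta_r|^2\le Cm.$$
Let $\mu(M)\triangleq\lim m^{-1}\mathbb E\sum\beta^2\mathbf 1\{|\beta|>M\}$, summed over all coordinates, layers and copies. This function is bounded and nonincreasing. Given $\eta>0$, fix $M$ such that $\mu(M)-\mu(M')\le\eta^2$ for all $M'>M$.

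Let $\theta$ be a deterministic array with one vector $\theta_s$ for each layer and copy. Define $\Gamma_\theta$ by replacing $\varphi_s'\circ\beta_s$ in the recursion with $\varphi_s'\circ\operatorname{clip}_M(\beta_s)+\theta_s$. For $|\theta|\le C\sqrt m$, this is a circuit covered by Proposition B.2. It satisfies $|\Gamma_\theta|\le C\sqrt m$, and its Lipschitz constant is bounded independently of $\theta$.

In the true recursion, consider the array
$$\varphi_s'\circ(\beta_s-\operatorname{clip}_M\beta_s)\circ\mathbf 1\{|\beta_s|>M'\}.$$
It has length at most $C\sqrt m$ and at most $Cm/M'^2$ nonzero coordinates. All such arrays have a deterministic $\eta\sqrt m$-net $\Theta$, with $m^{-1}\ln|\Theta|$ arbitrarily small when $M'$ is large. Let $\theta^*\in\Theta$ be the random nearest net point. Clipping is $1$-Lipschitz, so
$$\lim m^{-1}\mathbb E|\Gamma-\Gamma_{\theta^*}|^2\le C\eta^2,$$
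with $C$ independent of $M$ and $M'$.

Since $b\in\mathcal A$, there is a circuit $b^\circ$ with $\lim m^{-1}\mathbb E|b-b^\circ|^2\le\eta^2$. Now take $M'$ large. By Gaussian concentration and a union bound, with probability tending to one, the lengths $|b^\circ\pm\Gamma_\theta|$ and $|\Gamma_\theta|$ are within $\eta\sqrt m$ of their root mean squares for all $\theta\in\Theta$.

Proposition B.2 holds uniformly over $\Theta$, because it applies to the worst $\theta$ for each $m$. By polarization, with probability tending to one,
$$m^{-1}|b^\circ\cdot\Gamma_{\theta^*}|\le\sqrt{p(t)/m}\;|\Gamma_{\theta^*}|+C\eta.$$
Take expectations and let $\eta\to0$. ∎

### B.4 Proof of Theorem 2.1

The Hermite expansion gives the Gaussian covariance identities
$$\operatorname{Cov}(\omega(f),F)=\int_0^1\mathbb E\big[\omega'(f(X))\,\nabla f(X)\cdot G_t(x)\big]dt,\qquad\operatorname{Var}F=\int_0^1\mathbb E|G_t|^2dt.$$
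Both integrands are power series in $t$ whose coefficients have uniformly bounded absolute sums. They are therefore bounded, and equicontinuous on compact subsets of $[0,1)$. So $\lim$ commutes with both integrals.

Since $\int_0^1\kappa_\ell'=1$, Lemma B.3 and Cauchy–Schwarz give
$$\lim|\operatorname{Cov}(\omega(f),F)|\le\sqrt{C_1}\,\chi^{L-\ell}\lim\sqrt{\operatorname{Var}F}.$$
The ultrafilter, the teachers and the students were arbitrary. Hence the inequality holds with a uniform $o(1)$ error on the events of Lemma B.1. Their complements contribute $o(1)$ in expectation, because $\operatorname{Var}_xF$ and $\mathbb Ef^2$ are bounded.

Replacing $k$ by $k+1$ accommodates the extra $\Lambda m$ weights. Absorbing $C_1$ into the exponent proves (1) for smooth $\phi$.

For general $\phi$, choose smooth odd $\phi_n\to\phi$ in Gaussian $L^2$, with unit variance and the same $\chi$. Run both activations on the same weights. Conditionally on the earlier layers, the neurons of a layer are IID. By the law of large numbers, the overlap of the two networks follows $\alpha_j=\mathbb E[\phi(Z)\phi_n(Z')]$, where $Z$ and $Z'$ have correlation $\alpha_{j-1}$ and $\alpha_0=1$.

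The mean squared difference of the two outputs tends to $2(1-\alpha_L)$, which vanishes as $n\to\infty$. Our constants depend only on $\chi$, so (1) follows for $\phi$.

By oddness, $\mathbb E_xf=0$. The explained variance is thus at most $2\operatorname{Cov}_x(f,F)-\operatorname{Var}_xF$, and (1) gives $R\le\rho_k^2$.

For the lower bound, the same approximation lets us assume that $\phi$ is smooth. Take
$$F=\chi^{L-k}m^{-1/2}\,y\cdot W_{L:k}a_k,$$
which is a student with probability tending to one. For $j\ge k$, the conditional law of large numbers gives $|W_{j:k}a_k|^2/m\to1$ and $a_j\cdot W_{j:k}a_k/m\to\chi^{j-k}$. Hence $\mathbb EfF$ and $\mathbb EF^2$ both tend to $\chi^{2(L-k)}$. ∎

### B.5 Proof of Theorem 2.2

Theorem 2.1 gives $k^*\le L\le k^*+C\sqrt{k^*\ln D}$. This proves the lower bound on $k^*$, and shows that $k^*/L\to1$ when $\ln D=o(L)$. For the other direction, we use the table method of Lupanov (1956) and Arlazarov et al. (1970).

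Let $\lambda\triangleq\kappa'(1)=\mathbb E\phi'(Z)^2<\infty$, and index the layers from the top by $n=L-j+1$. Apply to the entries of $\sqrt mW_j$ an odd quantizer with unit output variance, and with correlation at least $1-\delta_n$ to its argument, where $\delta_n=(2\lambda)^{-n}/8$. Clipping, rounding and rescaling achieve this with at most $e^{C_2n}$ levels.

The central limit theorem and the law of large numbers give the usual overlap recursion. By convexity of $\kappa$, it implies
$$1-\alpha_j\le\lambda(1-\alpha_{j-1}+\delta_n).$$
So $1-\alpha_L\le1/8$, and the quantized network explains variance at least $3/4$. After smoothing $\phi$, it still explains more than $1/2$.

Suppose $D>2L$, and put $s\triangleq\lfloor\ln(D/2L)/(C_2n)\rfloor$. If $s<2$, implement the quantized layer directly. Otherwise, split its inputs into groups of size $s$. The quantized weights of a neuron on one group form one of at most $D/2L$ patterns.

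For each pair of opposite patterns, add a layer of linear neurons that computes the inner product of that pattern with every group. These tables use $O(m)$ weights and have bounded operator norm. Each neuron of the original layer then reads one table entry per group, with weight $\pm m^{-1/2}$. This uses $m^2/s+O(m)$ weights. Each reading matrix has independent symmetric entries of size at most $m^{-1/2}$, so its norm is bounded with high probability.

Every teacher layer takes at most $D/L$ student layers. Consequently,
$$k^*\le1+\sum_{n=1}^L\min\Big\{1,\frac{2C_2n}{\ln(D/2L)}\Big\}.$$
Together with $k^*\le L$, this proves the upper bound on $k^*$. If $\ln D\ge cL$ along a subsequence, then a constant fraction of the terms are at most $1/2$, so $k^*/L\not\to1$. ∎

## Appendix C. Proofs of Results on Adaptive Networks

*Proof of Theorem 3.1.* Let $Y\triangleq\operatorname{sign}f$. Choose an odd $C^1$ function $\omega$ with $|\omega|\le1$ and $|\omega'|\le2/\eta$ that equals the sign outside $[-\eta,\eta]$. Then $\mathbb E_x\omega(f)=0$.

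Fix $k<L$. Approximating $\Phi_k$ by students in (1) gives $|\mathbb E\,\omega(f)\Phi_k|\le2\rho_k/\eta+o(1)$. Since $f$ is asymptotically standard normal, $\mathbb E|Y-\omega(f)|\le\eta+o(1)$. Taking $\eta=\sqrt{\rho_k}$, we obtain
$$\mathbb P(K=k)-2\,\mathbb P(K=k,\widehat Y\ne Y)=\mathbb E[Y\Phi_k]\le3\sqrt{\rho_k}+o(1).$$

Put $k_0\triangleq L-C'\sqrt{L\ln D}$. For large $C'$, comparison with a geometric series gives $\sum_{k\le k_0}3\sqrt{\rho_k}\le L^{-1/2}$. Therefore
$$2\,\mathbb P(\widehat Y\ne Y)\ge\mathbb P(K\le k_0)-L^{-1/2}-o(1).$$
The compute constraint gives
$$\varepsilon L-o(1)\le\mathbb E(L-K)\le L\,\mathbb P(K\le k_0)+L-k_0.$$
Combining the last two displays proves the theorem. ∎

## Appendix D. Related Work

**Pruning and early exit in random networks.** The closest work is Koyuncu (2026). The teacher model, the pruning recursion and the early-exit value $\chi^{L-k}$ come from that paper, which proves no converse over other schemes. The growth of perturbations with depth is the chaotic regime of Poole et al. (2016). Das et al. (2019) study the hardness of learning deep random networks. Our bound concerns representation, and holds even when the teacher is known.

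**Limits of compression.** Gao et al. (2019) give rate–distortion bounds that count bits. Kumar et al. (2024) study barriers to pruning at initialization, and Ferré et al. (2026) study neuron pruning without retraining. Generic counting bounds allow the information per weight to grow with the student's depth (Bartlett et al., 2019). They therefore do not separate $(1-q)Lm^2$ real weights from $Lm^2$. We know of no earlier bound that identifies the optimal exponent under arbitrary retraining.

**Gaussian equivalence and matrix counting.** Splitting an activation into its linear part and a residual is standard in the study of deep random features (Schröder et al., 2023). Barbier et al. (2025) use statistical physics to predict that a learner's layers align with the teacher's from the input side first. Step-4 of Proposition B.2 proves an analogous constraint on representation. The idea that diagonal and permutation matrices have negligible entropy on the scale $m^2$ comes from free entropy theory (Voiculescu, 1996). Using sign patterns for approximation lower bounds is due to Warren (1968).
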